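# Dimensionality Reduction as Gromov-Wasserstein Projection: An Elementary Proof by Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimensionality reduction (DR) fits an embedding to a dataset under a fixed correspondence between their points, whereas the Gromov-Wasserstein (GW) problem also optimizes over soft correspondences. Van Assel et al. (2025) showed that the two problems are equivalent for spectral methods and for a class of neighbor embedding methods. We give a short proof of this theorem that rounds a coupling directly and does not pass through the extreme points of the coupling polytope. Its only non-elementary input is that a positive semi-definite matrix is a sum of matrices $vv^\top$. The one lemma it needs also gives a short, derivative-free proof of their second theorem, which states that semi-relaxed GW barycenters admit hard clusterings.

## 1 Introduction

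A large dataset can be summarized by giving each sample fewer coordinates, or by replacing the samples with a few representatives. In both cases, one usually asks the summary to reproduce a matrix of pairwise similarities. The GW discrepancy (Mémoli, 2011; Peyré et al., 2016) compares such matrices and thus offers a common language for the two tasks.

**Two equivalences.** Van Assel et al. (2025) base their *distributional reduction* framework on two results. The main one, their Theorem 3.2, says that classical DR objectives have the same minimum as a GW projection. The other, their Theorem 4.1, says that a semi-relaxed GW barycenter can be attained by a hard clustering. Related results for multidimensional scaling are due to Clark et al. (2024) and Murray & Pickarski (2024).

**Existing proofs.** The spectral case of the main theorem is an application of Jensen's inequality, so the work lies in the neighbor embedding case. There, the original proof expands the GW loss and obtains its concavity from Maron & Lipman (2018). It then places a minimizer at an extreme point and identifies that point with the theorem of Birkhoff (1946). The most elementary treatment of this route that we know is by Vayer (2026), who proves each of these steps. The original proof of the clustering theorem is also by concavity, and takes several pages of gradient computations. This raises a question: *how much of this apparatus do the two theorems need?*

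**A rounding perspective.** It is enough to turn a given soft coupling into a hard one that costs no more. In the neighbor embedding case, a count of equations and unknowns gives a line through the coupling along which the marginals are constant. On this line the loss is a polynomial $a+bt+ct^2$ with $c\le0$. We can therefore move in one of the two directions, at no cost, until an entry vanishes. Only the sign of $c$ has to be determined.

**Contributions.** We prove both cases of the main theorem from first principles, with a single short lemma. We deduce the clustering theorem from the same lemma and one reassignment of the samples. The theorems are those of Van Assel et al., and the individual devices are classical. Our contribution is the shorter route, which Sections 3 and 4 compare with earlier ones.

**Outline.** Section 2 defines the two problems. Section 3 states the lemma and the main theorem, and Section 4 treats clustering. Complete proofs are in the appendix.

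**Notations.** We write $\mathbf 1$ for the all-ones vector, $\Sigma_N$ for the probability simplex and $\langle A,M\rangle=\sum_{ij}A_{ij}M_{ij}$. Logarithms of matrices are entrywise, and $0\log0=0$. The set of $N\times N$ doubly stochastic matrices is $\mathrm{DS}$. A matrix $A$ is *conditionally positive definite* (CPD) if it is symmetric and $x^\top Ax\ge0$ whenever $\mathbf 1^\top x=0$. It is *conditionally negative definite* (CND) if $-A$ is CPD. A matrix is *balanced* if each of its rows and columns sums to zero.

## 2 Background on Embeddings and Couplings

### 2.1 The Dimensionality Reduction Objective

Let $A=C_X(X)\in\mathbb R^{N\times N}$ be the similarity matrix of a dataset $X$. An embedding is a matrix $Z\in\mathbb R^{N\times d}$ with rows $z_1,\dots,z_N$, and a fixed map $C_Z$ assigns to it an $N\times N$ similarity matrix. Given a loss $L$, DR minimizes

$$
J(Z)=\sum_{ij}L\big(A_{ij},[C_Z(Z)]_{ij}\big). \tag{DR}
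$$

**Spectral methods.** PCA and its kernel variants use $L_2(a,b)=(a-b)^2$ and $C_Z(Z)=ZZ^\top$.

**Neighbor embedding methods.** SNE and its variants use $L_{\mathrm{KL}}(a,b)=a\log(a/b)-a+b$. Here $C_Z(Z)$ is a kernel matrix with a scalar, row-stochastic or doubly stochastic normalization.

In both families $C_Z$ is *permutation equivariant*, meaning that $C_Z(PZ)=P\,C_Z(Z)P^\top$ for every permutation matrix $P$.

### 2.2 The Gromov-Wasserstein Objective

For $B\in\mathbb R^{n\times n}$ and any real $N\times n$ matrix $T$, set

$$
E_L(A,B,T)=\sum_{ijkl}L(A_{ij},B_{kl})\,T_{ik}T_{jl}.
$$

The discrepancy $\mathrm{GW}_L(A,B,h,\bar h)$ is the minimum of this expression over nonnegative $T$ with $T\mathbf 1=h$ and $T^\top\mathbf 1=\bar h$. We abbreviate

$$
Q_Z(T)=E_L(A,C_Z(Z),T),\qquad G(Z)=\mathrm{GW}_L\big(A,C_Z(Z),\tfrac1N\mathbf 1,\tfrac1N\mathbf 1\big).
$$

The function $Q_Z$ is a quadratic form, and couplings with uniform marginals are the matrices $T/N$ with $T\in\mathrm{DS}$. Hence

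$$
N^2G(Z)=\min_{T\in\mathrm{DS}}Q_Z(T)\ \le\ Q_Z(I)=J(Z). \tag{1}
$$

## 3 From Couplings to Embeddings

**A sign lemma.** Conditional definiteness enters only through the following inequality, proved in Appendix B.1.

**Lemma 3.1.** *If $A,W\in\mathbb R^{N\times N}$ are CPD and $D\in\mathbb R^{N\times N}$ is balanced, then $\langle A,DWD^\top\rangle\ge0$.*

**DR as a GW projection.** The main theorem says that (1) becomes an equality once both sides are minimized over the embedding (proof in Appendix B.2).

**Theorem 3.2** (Van Assel et al., 2025, Theorem 3.2). *Assume one of the following.*

*(i) (Spectral methods.) $A$ is arbitrary, $L=L_2$ and $C_Z(Z)=ZZ^\top$.*

*(ii) (Neighbor embedding methods.) $A$ is CPD with nonnegative entries, $L=L_{\mathrm{KL}}$, the map $C_Z$ is permutation equivariant, and for every $Z$,*

$$
C_Z(Z)=\operatorname{diag}(\alpha_Z)\,K_Z\operatorname{diag}(\beta_Z),
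$$

*where $\alpha_Z,\beta_Z,K_Z$ have positive entries and $\log K_Z$ is CPD.*

*Then*

$$
\inf_Z J(Z)=N^2\inf_Z G(Z).
$$

*If either infimum is attained, so is the other, and every minimizer of $J$ minimizes $G$.*

**Remark 3.3.** The factor $N^2$ and the equivariance of $C_Z$ are implicit in the original statement. Both appear in its proof, the first in Proposition B.1 and the second through Lemma 3.1 of that paper. Neither can be omitted.

For the factor, take $A=-I$ in (i). Then $\min J=N$, while $G(0)=1/N$. For equivariance, take in (ii)

$$
A=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad C_Z(Z)=K_Z=\begin{pmatrix}1&1\\1&2\end{pmatrix}\quad\text{for all }Z.
$$

All the other hypotheses hold and $J\equiv\log2$, but exchanging the two points gives $G\equiv0$. Without equivariance, our proof still shows that the minimum in (1) is attained at a permutation matrix for every $Z$.

**Remark 3.4.** Van Assel et al. state that the Student kernel $K_{kl}=(1+\|z_k-z_l\|^2)^{-1}$ fails the condition on $\log K_Z$. It does satisfy it, by a classical argument (Schoenberg, 1938). Indeed $\log(1+s)=\int_0^\infty(1-e^{-ts})e^{-t}\,dt/t$, so for $\mathbf 1^\top x=0$,

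$$
x^\top(\log K)\,x=\int_0^\infty\Big(\sum_{kl}x_kx_l\,e^{-t\|z_k-z_l\|^2}\Big)e^{-t}\,\frac{dt}{t}\ \ge\ 0,
$$

because Gaussian kernel matrices are positive semi-definite.

**Related work.** In case (i) we keep the argument of Van Assel et al. and only drop its intermediate propositions. The simplification concerns case (ii):

| Task | Van Assel et al. (2025) | Vayer (2026) | This paper |
|---|---|---|---|
| Remove $\alpha_Z,\beta_Z$ | Expand the loss into constant, linear and quadratic parts | Not treated (the criterion is for symmetric matrices) | A term missing an index sums to zero |
| Find the sign of the quadratic part | Cite Maron & Lipman, who restrict a Kronecker product to a tensor basis | Center both matrices and take both square roots | Factor one matrix, with no centering |
| Reach a permutation | Cite the minimum principle for concave functions and Birkhoff's theorem | Prove concavity, characterize extreme points by acyclic supports, prove Birkhoff's theorem, decompose a coupling into extreme points | One dimension count and a move along a line |

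Lemma 3.1 is the semi-definite form of Theorem 1 of Maron & Lipman (2018). Perturbing the fractional entries of a matrix is the device behind standard proofs of Birkhoff's theorem, and Vayer (2026) uses it to obtain sparse plans in linear optimal transport. Applying it directly to an objective whose curvature has a known sign is the idea of pipage rounding (Ageev & Sviridenko, 2004). Used in this way, it is needed only once, and none of the intermediate statements about the polytope is required.

## 4 From Couplings to Clusters

Fix $h\in\Sigma_N$ and $n\ge1$, and let $\mathcal U_n(h)=\{T\in\mathbb R_+^{N\times n}:T\mathbf 1=h\}$. The semi-relaxed GW barycenter problem is

$$
\min_{T\in\mathcal U_n(h)}F(T),\qquad F(T)=\min_{C\in\mathbb R^{n\times n}}E_{L_2}(A,C,T). \tag{srGWB}
$$

A *membership matrix* is an element of $\mathcal U_n(h)$ in which each row $i$ places its whole mass $h_i$ on a single column. It encodes a hard clustering. The following result is proved in Appendix C.

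**Theorem 4.1** (Van Assel et al., 2025, Theorem 4.1). *If $A$ is CPD or CND, then some membership matrix minimizes $F$ over $\mathcal U_n(h)$.*

The coupling occurs twice in $E_{L_2}$. If we freeze $C$ and one of the two copies, the cost is linear in the other copy, which can then be rounded row by row. Lemma 3.1 shows that using the rounded matrix for both copies is no worse than the starting point.

**Related work.** The original proof shows that $F$ is concave. It differentiates $F$ at couplings with no empty column, verifies the tangent inequality there, and reaches the remaining couplings by continuity. We need none of these steps. We do keep two of its ingredients: the matrix $U_T$ of Appendix C, which already appears in Van Assel et al. (2023), and the case $W=A$ of Lemma 3.1. Decoupling the two arguments of a quadratic objective goes back to Konno (1976), and was applied to GW by Séjourné et al. (2021). The reassignment rule is the Lloyd-type rule studied by Beier & Eckstein (2026).

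## 5 Conclusion

The links between GW, neighbor embedding and clustering rest on one inequality for balanced matrices. Applied to a perturbation of the fractional entries, it rounds a coupling to a permutation. Applied to the difference of two matrices $U_T$, it rounds a semi-relaxed coupling to a partition. Both procedures are explicit and work from any feasible coupling, so they can be applied to the output of a local solver without increasing its objective.

## A Appendix

**Contents of the appendix:**

- Appendix B proves Lemma 3.1 and Theorem 3.2.
- Appendix C proves Theorem 4.1.

No result from the references is used in these proofs.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Let $M=DWD^\top$. For every $x$, the entries of $D^\top x$ sum to zero, so $x^\top Mx\ge0$ because $W$ is CPD. Thus $M$ is symmetric positive semi-definite, and we can write $M=\sum_r v_rv_r^\top$. Since $D^\top\mathbf 1=0$, we have $\sum_r(\mathbf 1^\top v_r)^2=\mathbf 1^\top M\mathbf 1=0$, so each $v_r$ sums to zero. As $A$ is CPD, $\langle A,M\rangle=\sum_r v_r^\top Av_r\ge0$. ∎

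### B.2 Proof of Theorem 3.2

Fix $Z$, and let $T\in\mathrm{DS}$ attain the minimum in (1). We construct an embedding $Y$ with

$$
J(Y)\le Q_Z(T)=N^2G(Z). \tag{2}
$$

This suffices. Together, (1) and (2) give $\inf J=N^2\inf G$. Then (1) shows that a minimizer of $J$ minimizes $G$, and (2) turns a minimizer $Z$ of $G$ into a minimizer $Y$ of $J$.

**Case (i).** Take $Y=TZ$. For fixed $i,j$, the weights $T_{ik}T_{jl}$ form a probability distribution on pairs $(k,l)$, under which $\langle z_k,z_l\rangle$ has mean $\langle y_i,y_j\rangle$. The square of a mean is at most the mean of the squares, so

$$
\big(A_{ij}-\langle y_i,y_j\rangle\big)^2\le\sum_{kl}\big(A_{ij}-\langle z_k,z_l\rangle\big)^2\,T_{ik}T_{jl}.
$$

Summing over $i,j$ gives (2).

**Case (ii).** Write $B=C_Z(Z)$, so that $B_{kl}=\alpha_kK_{kl}\beta_l$, and let $W=\log K$. Then

$$
L_{\mathrm{KL}}(A_{ij},B_{kl})=-A_{ij}W_{kl}+(A_{ij}\log A_{ij}-A_{ij})-A_{ij}\log\alpha_k-A_{ij}\log\beta_l+B_{kl}.
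$$

Every term after the first omits at least one of the indices $i,j,k,l$. If $D$ is balanced, multiplying such a term by $D_{ik}D_{jl}$ and summing over an omitted index gives zero. By Lemma 3.1,

$$
Q_Z(D)=-\langle A,DWD^\top\rangle\le0\qquad\text{for every balanced }D. \tag{3}
$$

Suppose that $T$ has $m\ge1$ fractional entries, that is, entries in $(0,1)$, and that they occupy $r$ rows and $c$ columns. Each of these rows and columns sums to $1$ and so contains at least two of them. Hence $m\ge\max(2r,2c)\ge r+c$. A matrix supported on these $m$ positions is balanced if it satisfies $r+c$ homogeneous linear equations. One equation is redundant, because the row sums and the column sums have the same total. There is therefore a balanced $D\ne0$ supported on the fractional positions.

For some $b\in\mathbb R$ we have

$$
Q_Z(T+tD)=Q_Z(T)+bt+Q_Z(D)\,t^2.
$$

Replacing $D$ by $-D$ if necessary, we may assume $b\le0$. By (3), $Q_Z(T+tD)\le Q_Z(T)$ for all $t\ge0$. Since $D$ is nonzero and balanced, it has a negative entry, so there is a largest $t$ for which $T+tD$ is nonnegative. For this $t$, the matrix $T+tD$ is doubly stochastic and has fewer fractional entries than $T$.

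Repeating this step, we reach a doubly stochastic matrix with no fractional entry. This is a permutation matrix $P$, and $Q_Z(P)\le Q_Z(T)$. By equivariance,

$$
J(PZ)=\sum_{ij}L\big(A_{ij},[PBP^\top]_{ij}\big)=Q_Z(P),
$$

so $Y=PZ$ satisfies (2). ∎

## C Hard Clusterings: Proof of Theorem 4.1

For $S,T\in\mathcal U_n(h)$, with columns $s_k$ and $t_l$, define

$$
g(S,T)=\min_{C\in\mathbb R^{n\times n}}\sum_{ijkl}(A_{ij}-C_{kl})^2S_{ik}T_{jl},\qquad U_T=\sum_{l:\,t_l\ne0}\frac{t_lt_l^\top}{\mathbf 1^\top t_l}.
$$

Then $F(T)=g(T,T)$, and $g(S,T)=g(T,S)$ because $A$ is symmetric.

The entries of $C$ can be optimized separately. If $s_k=0$ or $t_l=0$, the pair $(k,l)$ contributes nothing. Otherwise the best $C_{kl}$ is the mean of the $A_{ij}$ with weights $S_{ik}T_{jl}$. With $\kappa=\sum_{ij}A_{ij}^2h_ih_j$, this gives

$$
g(S,T)=\kappa-\sum_{k,l:\ s_k\neq0,\ t_l\ne0}\frac{(s_k^\top At_l)^2}{(\mathbf 1^\top s_k)(\mathbf 1^\top t_l)}=\kappa-\langle A,U_SAU_T\rangle.
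$$

The matrices $U_S$ and $U_T$ are symmetric and satisfy $U_S\mathbf 1=U_T\mathbf 1=h$. Hence $D=U_S-U_T$ is symmetric and balanced. Lemma 3.1, applied to the pair $(A,A)$ or $(-A,-A)$, yields

$$
2g(S,T)-F(S)-F(T)=\langle A,DAD^\top\rangle\ge0. \tag{4}
$$

Now fix $T$, let $C$ attain $F(T)$, and set $c_{ik}=\sum_{jl}(A_{ij}-C_{kl})^2T_{jl}$. Let $S$ be a membership matrix that places each $h_i$ on a column $k$ minimizing $c_{ik}$. Then

$$
g(S,T)\le\sum_{ik}c_{ik}S_{ik}\le\sum_{ik}c_{ik}T_{ik}=F(T).
$$

By (4), $F(S)\le2g(S,T)-F(T)\le F(T)$. There are finitely many membership matrices, so the best of them minimizes $F$ over $\mathcal U_n(h)$. ∎
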